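\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4-2}

\usepackage{amsthm}
\usepackage{braket}
\usepackage{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Quantum Matching Pursuit: a Proof from Two Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Matching pursuit builds a sparse representation of a signal by repeatedly choosing the dictionary atom that correlates best with the residual.
Bellante and Zanero showed that a quantum computer with a quantum random access memory can choose among $m$ atoms, with precision $\xi$, in time roughly $\sqrt m/\xi$.
Their proof runs an error-reduced, consistent form of amplitude estimation inside quantum maximum finding.
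We prove their theorem, with its stated error, running time and success probability, without either routine.
The only quantum step is a Hadamard test on a power of a product of two reflections, and its analysis consists of summing two geometric series.
The rest of the selection is classical bisection.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

A sparse representation describes a signal in $\R^n$ by a few \emph{atoms}, taken from a \emph{dictionary} of $m$ unit vectors.
Minimizing the number of atoms is NP-hard~\cite{natarajan}, so one often uses a greedy method such as matching pursuit~\cite{mallat}.
Each of its iterations compares every atom with the part of the signal that is still unexplained, at cost $O(nm)$.

Bellante and Zanero~\cite{bz} gave a quantum algorithm for this task.
Their main theorem says that $k$ iterations can be simulated, with precision $\xi$ in the normalized inner products and failure probability below $\delta$, in time
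\begin{align}\label{eq:bound}
\Ot\left(kn\log n+k\frac{\sqrt m}{\xi}\log\frac{3km}{\delta}\right).
\end{align}

We give an elementary proof of this theorem.
It starts from the following way to compare an inner product $a$ with a threshold $\tau$: the sequence $(a/\tau)^t$ is square-summable when $|a|<\tau$, and the sequence $(\tau/a)^t$ is square-summable when $|a|>\tau$.
We write down a unitary $W$ and a state $\psi$ that respond to this difference.
If all atoms are below the threshold, the first sequence gives a fixed vector of $W$ close to $\psi$.
If one atom is above it, the second sequence shows that the iterates of $\psi$ nearly cancel.
A one-qubit measurement tells the two cases apart.
Beyond the input model, the only result that we quote is Hoeffding's inequality.

Section~\ref{sec:related} compares this argument with earlier ones and credits the ideas it borrows.
Sections~\ref{sec:classical} and~\ref{sec:background} fix the problem and the input model.
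Section~\ref{sec:qmp} contains the whole proof and ends with the formal statement, Theorem~\ref{thm:main}.

\section{\label{sec:related}Related work}

The proof in Ref.~\cite{bz} has several nested quantum layers.
The inner product routine of Ref.~\cite{qmeans} applies amplitude estimation~\cite{bhmt} to a Hadamard test and takes a median in superposition.
Consistent phase estimation~\cite{tashma} makes its outputs agree between calls.
The result serves as the oracle of D\"urr--H{\o}yer maximum finding~\cite{dh}, which is a sequence of Grover searches with unknown numbers of solutions.

The shortest earlier route that we know is the minimum-finding theorem of Chen and de Wolf~\cite[Theorem~2.4]{cdw}, which rests on Ref.~\cite{aggw}.
A routine of this type also selects the atoms in quantum orthogonal matching pursuit~\cite{qomp}.
It removes the need for consistency, but keeps amplitude estimation, the coherent median and quantum minimum finding.
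Both routes reduce the error in an inner and an outer layer, and so multiply two factors $\log(1/\delta)$.
(Section~V\,C of Ref.~\cite{bz} replaces this product by one logarithm, which is not justified as $\delta\to0$.)
Bae~\cite{bae} avoids the initial error reduction with recursive amplitude amplification and polynomial filters.
In our proof, errors are reduced once, classically, and the single logarithm in Eq.~\eqref{eq:bound} follows directly.

Our method comes from a different line of work.
Belovs and Jeffery~\cite{bj} replaced majority voting by a weighted quantum walk on a line, analyzed with an infinite counter.
The work closest to ours is by Jeffery and Witteveen~\cite{jw}.
They decide whether the largest eigenphase of a unitary exceeds a threshold, and locate it by binary search.
They combine transducers for decision versions of phase estimation and amplitude amplification, again with an infinite counter, and apply a general theorem that turns transducers into algorithms.
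Their cost already has the form $\sqrt m/\xi$ for a guiding overlap $1/\sqrt m$, and we claim no new query bound.
Our contribution is a walk whose weights are the inner products themselves.
It needs no encoding into eigenphases, no spectral decomposition and no transducer theory, and it handles both signs at once.

The analysis of two reflections by two witness vectors, and the Hadamard test after a random number of steps, follow Reichardt~\cite{reichardt}.
Equation~\eqref{eq:telescope} is a time-averaged form of the effective spectral gap lemma~\cite{lmrss}.
The weakly coupled initial state is as in Belovs's electric-network walks~\cite{belovs}.

\section{\label{sec:classical}Classical matching pursuit}

\subsection{Notation}

The dictionary $D\in\R^{n\times m}$ has unit columns $d_0,\dots,d_{m-1}$, and the signal is $s\in\R^n$.
We write $\braket{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\norm{x}_0$ for the size of the support of $x$.
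For $y\neq0$, the state $\ket y$ has amplitudes $y/\norm y$.
As in Ref.~\cite{bz}, $\Ot$ hides factors polylogarithmic in $nm$ only.

\subsection{Algorithm}

Matching pursuit starts from the solution $x=0$ and the residual $r=s$.
An iteration computes all $z_j=\braket{d_j,r}$ and picks an index $j^*$ that maximizes $|z_j|$; this is the \emph{sweep}.
It then adds $z_{j^*}$ to $x_{j^*}$ and subtracts $z_{j^*}d_{j^*}$ from $r$.
The algorithm stops once $\norm x_0>L$ or $\norm r\le\epsilon$, for given $L,\epsilon>0$.

\subsection{Problem statement}

The goal is to simulate this algorithm with bounded errors in the inner products.

\begin{definition}[Accurate iteration]\label{def:accurate}
An iteration is \emph{$\xi$-accurate} if there are numbers $\overline z_j$, with $|z_j-\overline z_j|\le\xi\norm r$ for all $j$, such that the chosen index $j^*$ maximizes $|\overline z_j|$ and both updates use the coefficient $\overline z_{j^*}$.
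\end{definition}

This is the guarantee of Ref.~\cite{bz}.
There, as here, a sweep outputs only one index and one coefficient.
To meet it, it suffices to find an index with
\begin{align}\label{eq:goal}
|z_{j^*}|\ge\max_j|z_j|-\xi\norm r
\end{align}
and to compute $z_{j^*}$ classically.
Indeed, the numbers $\overline z_j=\operatorname{sign}(z_j)\min(|z_j|,|z_{j^*}|)$ then satisfy Definition~\ref{def:accurate}.
Since $\overline z_{j^*}=z_{j^*}$, this covers both the single-error and the double-error versions of Ref.~\cite{bz}.

\section{\label{sec:background}Quantum computing background}

\subsection{\label{sec:access}Quantum data access}

We use the quantum random access memory model of Ref.~\cite[Section~V\,A]{bz}, and likewise treat arithmetic and rotations as exact.
The entries of $D$ and $s$ can be read classically.
The preprocessed dictionary provides a circuit
\begin{align}
U_D:\ket j\ket0\mapsto\ket j\ket{d_j}
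\end{align}
of cost $\Ot(1)$.
Storing a residual in the tree structure of Ref.~\cite{kp} takes time $O(n\log n)$ and provides a circuit $U_r:\ket0\mapsto\ket r$ of cost $\Ot(1)$.
Being circuits, $U_D$ and $U_r$ can be inverted and controlled.

\subsection{\label{sec:subroutines}Relevant quantum subroutines}

\emph{Reflections.}
If a circuit $V$ prepares $\ket\phi$ from $\ket0$, then $V(2\ket0\!\bra0-\I)V^\dagger=2\ket\phi\!\bra\phi-\I$ is the reflection about $\ket\phi$.
We add a flag qubit to the register that holds $\ket r$ or $\ket{d_j}$, and call the result the \emph{data register}.
These states carry flag $1$, so they are orthogonal to the all-zero state, which we denote by $\ket\bot$.
Rotating the flag and using it to control $U_r$ prepares any given real unit combination of $\ket r$ and $\ket\bot$.
The same holds for $\ket{d_j}$, with $j$ in another register.
We can therefore prepare these combinations, and reflect about them, in time $\Ot(1)$.

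\emph{Hadamard test.}
Let $\psi$ be a real unit vector and $U$ a real unitary.
Apply $U$ to $\psi$ controlled on a qubit in the state $\ket+$, apply a Hadamard gate to that qubit, and measure it.
The outcome is $1$ with probability
\begin{align}\label{eq:hadamard}
\tfrac14\norm{\psi-U\psi}^2=\tfrac12\left(1-\braket{\psi,U\psi}\right).
\end{align}

\section{\label{sec:qmp}Quantum matching pursuit}

By repeating atoms, which at most doubles $m$, we may assume that $m=2^h$ with $h\ge1$.
A \emph{block} $S$ is the set of all indices with a given binary prefix.
Its uniform superposition $\ket S$ takes $O(h)$ gates to prepare.
For the current residual $r\ne0$, put
\begin{align}
a_j=\frac{z_j}{\norm r}\in[-1,1],\qquad \mu(S)=\max_{j\in S}|a_j|.
\end{align}

\subsection{Threshold test}

\begin{lemma}[Threshold test]\label{lem:test}
Let $S$ be a block, let $0<\eta\le\tau\le1$, and let $T=\lceil24\sqrt m/\eta\rceil$.
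In time $\Ot(T\log T)$ one can produce a bit that equals $1$ with probability
\begin{enumerate}
\item[(a)] at most $1/4$, if $\mu(S)\le\tau-\eta$;
\item[(b)] at least $3/8$, if $\mu(S)\ge\tau+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use an index register, an integer counter, and the data register.
For now the counter is unbounded.
Put $\gamma=\sqrt{\tau\eta/8}$ and $c=\gamma/\sqrt{|S|}$, and define, for $j\in S$,
\begin{align*}
\psi&=\ket S\ket0\big(\gamma\ket r+\sqrt{1-\gamma^2}\ket\bot\big),\\
p_{j,t}&=\ket j\ket t\big(\ket{d_j}+\ket\bot\big)&&(t\ge1),\\
q_{j,t}&=\ket j\big(\ket t\ket r-\tau\ket{t+1}\ket\bot\big)&&(t\ge0).
\end{align*}
The unit vector $\psi$ and the $p_{j,t}$ form an orthogonal family, and the $q_{j,t}$ form another.
We have $\norm{p_{j,t}}^2=2$ and $\norm{q_{j,t}}^2\le2$.
All inner products between the two families vanish, except those written on the edges of the paths
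\begin{align}\label{eq:path}
\psi\overset{c}{\text{------}}q_{j,0}\overset{-\tau}{\text{------}}p_{j,1}\overset{a_j}{\text{------}}q_{j,1}\overset{-\tau}{\text{------}}p_{j,2}\overset{a_j}{\text{------}}\cdots
\end{align}
Let $P$ and $Q$ project onto the closed spans of the first and the second family, and let
\begin{align}
W=(2P-\I)(\I-2Q).
\end{align}
The procedure draws $\ell$ uniformly from $\{0,\dots,T-1\}$ and runs the Hadamard test of $W^\ell$ on $\psi$.

\emph{Case (a).} Consider, with $0^0=1$,
\begin{align}
u=\frac c\tau\sum_{j\in S}\sum_{t\ge1}\left(\frac{a_j}\tau\right)^{t-1}p_{j,t}.
\end{align}
Since $\tau^2-a_j^2\ge\tau\eta$, the series converges and
\begin{align}
\norm u^2=\sum_{j\in S}\frac{2c^2}{\tau^2-a_j^2}\le\frac{2\gamma^2}{\tau\eta}=\frac14.
\end{align}
The vector $\psi+u$ lies in the range of $P$.
It is orthogonal to every $q_{j,t}$, because the contributions of the two neighbors of $q_{j,t}$ in \eqref{eq:path} cancel.
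Hence $W$ fixes $\psi+u$, and so $\psi-W^\ell\psi=W^\ell u-u$ has norm at most $1$.
By Eq.~\eqref{eq:hadamard}, the outcome $1$ has probability at most $1/4$.

\emph{Case (b).} Choose $j\in S$ with $|a_j|\ge\tau+\eta$, and consider
\begin{align}
w=\frac1c\sum_{t\ge0}\left(\frac\tau{a_j}\right)^tq_{j,t}.
\end{align}
Since $(\tau/a_j)^2\le\tau/(\tau+\eta)$ and $\eta\le\tau$,
\begin{align}
\norm w^2\le\frac2{c^2}\cdot\frac{\tau+\eta}\eta\le\frac{32|S|}{\eta^2}\le\frac{T^2}{16}.
\end{align}
The vector $w$ lies in the range of $Q$, and $\braket{\psi,w}=1$.
It is orthogonal to every vector $p_{j',t}$, again by cancellation in \eqref{eq:path}.
Hence $Pw=\psi$ and $Ww=w-2\psi$.
The iterates of $\psi$ therefore telescope:
\begin{align}\label{eq:telescope}
\norm{\frac1T\sum_{\ell=0}^{T-1}W^\ell\psi}
=\frac{\norm{w-W^{T}w}}{2T}\le\frac{\norm w}T\le\frac14.
\end{align}
Averaging Eq.~\eqref{eq:hadamard} over $\ell$, the outcome $1$ has probability at least $\frac12(1-\frac14)=\frac38$.

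\emph{Cost.}
Section~\ref{sec:subroutines} provides $\psi$ and all the reflections that we need.
To apply $2P-\I$, reflect about $\psi$ if the counter is $0$, and otherwise reflect the data register about $(\ket{d_j}+\ket\bot)/\sqrt2$.
To apply $\I-2Q$, first decrement the counter if the flag is $0$.
This maps $q_{j,t}$ to a multiple of $\ket j\ket t\ket\phi$, where $\ket\phi\propto\ket r-\tau\ket\bot$.
Then apply $\I-2\ket\phi\!\bra\phi$ if the counter is nonnegative, and undo the decrement.

Each application of $W$ raises the counter by at most one, so the computation never leaves the values $-1,\dots,T$.
A counter of $O(\log T)$ qubits thus reproduces it exactly, and each of the fewer than $T$ controlled steps costs $\Ot(\log T)$.
\end{proof}

\subsection{Quantum algorithm}

If $\xi\ge1$, every index satisfies Eq.~\eqref{eq:goal}.
If $\xi<1/(nm)$, the exact classical sweep costs $O(nm)=O(1/\xi)$, which is within the bound \eqref{eq:bound}.
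So assume that $1/(nm)\le\xi<1$, and set
\begin{align}
N=\lceil3h/\xi\rceil,\qquad\eta=1/N.
\end{align}

A \emph{vote} on $(S,\tau)$ runs the threshold test $R$ times independently, with $R$ chosen in Section~\ref{sec:success}.
It answers ``high'' if at least $5R/16$ outcomes are $1$, and ``low'' otherwise.
We call a vote \emph{wrong} if it answers ``high'' in case (a) or ``low'' in case (b).
Between the two cases, neither answer is wrong.
Algorithm~\ref{alg:qmp} scores the two halves of a block by bisection on $\tau$, and keeps the better half.

\begin{figure}[t]
\begin{algorithm}[H]
\caption{Matching pursuit by threshold tests}
\label{alg:qmp}
\begin{algorithmic}[1]
\Function{Score}{$S$}
  \State $\mathit{lo}\gets0$, $\mathit{hi}\gets N$
  \While{$\mathit{hi}-\mathit{lo}>1$}
    \State $b\gets\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$; take a vote on $(S,b\eta)$
    \State If ``high'', $\mathit{lo}\gets b$; otherwise $\mathit{hi}\gets b$
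  \EndWhile
  \State \Return $\mathit{lo}$
\EndFunction
\State $r\gets s$, $x\gets0$
\While{$\norm x_0\le L$ and $\norm r>\epsilon$}
  \State Store $r$ to obtain $U_r$; $S\gets\{0,\dots,m-1\}$
  \While{$|S|>1$}
    \State Score both halves of $S$
    \State Replace $S$ by a half of maximal score
  \EndWhile
  \State With $S=\{j^*\}$, compute $z_{j^*}$ classically
  \State $x_{j^*}\gets x_{j^*}+z_{j^*}$, $r\gets r-z_{j^*}d_{j^*}$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}
\end{figure}

All the thresholds $b\eta$ lie in $[\eta,1]$, as Lemma~\ref{lem:test} requires.
Suppose that no vote is wrong.
Then the inequalities $(\mathit{lo}-1)\eta<\mu(S)<(\mathit{hi}+1)\eta$ hold at the start of \textsc{Score} and after each vote.
The returned score $\sigma$ thus satisfies
\begin{align}
(\sigma-1)\eta<\mu(S)<(\sigma+2)\eta.
\end{align}
Passing to a half of maximal score therefore lowers $\mu$ by less than $3\eta$.
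After $h$ halvings the total loss is less than $3h\eta\le\xi$.
This is Eq.~\eqref{eq:goal}, so the iteration is $\xi$-accurate.

\subsection{\label{sec:success}Success probability}

Hoeffding's inequality~\cite{hoeffding} states that the average of $R$ independent bits deviates from its mean by at least $\lambda$, in a given direction, with probability at most $\exp(-2R\lambda^2)$.
Taking $\lambda=1/16$, a vote is wrong with probability at most $\exp(-R/128)$, whatever happened before it.
An iteration takes at most $K=2h\lceil\log_2N\rceil$ votes.
In iteration $i=1,2,\dots$ we use
\begin{align}
R=\left\lceil128\ln\frac{2Ki^2}\delta\right\rceil.
\end{align}
The probability that any vote is ever wrong is then at most $\sum_{i\ge1}\delta/(2i^2)<\delta$.
The number of iterations need not be known in advance.

\subsection{Running time}

Since $\xi\ge1/(nm)$, both $K$ and $\log T$ are $\Ot(1)$, and $T=\Ot(\sqrt m/\xi)$.
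In each of the first $k$ iterations, the sweep therefore takes time
\begin{align}
KR\cdot\Ot(T\log T)=\Ot\left(\frac{\sqrt m}\xi\log\frac{3k}\delta\right).
\end{align}
Computing $z_{j^*}$, updating and storing $r$, and checking its norm take time $O(n\log n)$.
We keep only the nonzero entries of $x$, in a balanced search tree, so updating $x$ and $\norm x_0$ costs $\Ot(1)$.
Summing over the iterations completes the proof of the main theorem of Ref.~\cite{bz}.

\begin{theorem}[Quantum matching pursuit]\label{thm:main}
Assume access to a dictionary $D\in\R^{n\times m}$ and a signal $s\in\R^n$ as in Section~\ref{sec:access}, and let $\xi>0$ and $0<\delta<1$.
A quantum algorithm simulates matching pursuit so that, with probability greater than $1-\delta$, every iteration $i$ is $\xi$-accurate: its inner products have errors
\begin{align*}
\big|z_j^{(i)}-\overline z_j^{(i)}\big|\le\xi\big\lVert r^{(i)}\big\rVert\quad\text{for all }j.
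\end{align*}
Every run with $k$ iterations takes time
\begin{align*}
\Ot\left(kn\log n+k\frac{\sqrt m}\xi\log\frac{3km}\delta\right).
\end{align*}
\end{theorem}

\section{\label{sec:conclusions}Conclusions}

Quantum matching pursuit does not require a register that holds estimates of the inner products.
Without that register, there are no estimates to make consistent, no medians to take in superposition, and no imperfect oracle inside a search.
The factors $\sqrt m$ and $1/\xi$, which the original proof obtains from Grover search and from amplitude estimation, both come from the norm of the single vector $w$.
We have used the same precision in every test to keep the argument short, and have not optimized the polylogarithmic factors.

\end{document}
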